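\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\IN}{\mathcal{I}_N}
\newcommand{\JN}{\bar{J}_N}

\begin{document}

\title{Consistency of Pseudospectral Optimal Control:\\ A Counterexample and a Short Proof\\ of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pulses for inhomogeneous quantum ensembles are often computed with the Legendre pseudospectral method. The consistency theorem of Ruths and Li (arXiv:1102.3713) asserts that whenever the continuous-time problem has an optimal solution, the discrete optimal solutions have a limit point that is optimal. We show that this statement is false, even for polynomial data and a unique smooth optimum. We then give a short proof of the conclusion under a condition that is also necessary: along a subsequence, the states are bounded at the nodes and the controls converge in $L^2$ to a function of the prescribed Sobolev class. This covers the uniform Sobolev bound that the original argument uses without proof. The condition can be enforced for every problem in the original class that has an optimal solution, by adding two sufficiently large bounds to the discretization. For control-affine systems with linear growth, bounded initial states, and cost and constraints convex in the control, the unmodified method yields an optimal measurable control as a weak limit point, provided measurable controls cannot improve on the smooth optimum.
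\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ulse} design in magnetic resonance calls for a single open-loop input that steers many slightly different systems at once. The resulting optimal control problems can seldom be solved in closed form. The pseudospectral method replaces them with finite-dimensional programs whose unknowns are polynomials, and one must then ask whether the computed solutions approach a true optimum as the degree grows.

Ruths and Li \cite[Theorem 1]{RL} state an affirmative answer for general constrained nonlinear systems, assuming only that the continuous and discrete problems have optimal solutions. All references here are to the arXiv version of that paper. At that strength the theorem has no proof, because it is false. The discrete controls may oscillate ever faster and drive the states toward a trajectory that no control generates.

In this article we exhibit such an example and give an elementary proof of what remains true. The main device is a change of time that holds each node for a duration equal to its quadrature weight. It turns the discrete cost into an integral and the nodal constraints into pointwise constraints, so that dominated convergence handles the cost and the dynamics together. The Sobolev interpolation estimates, quadrature error estimates, and Rellich's theorem used in \cite{RL} are not needed. Besides textbook real analysis, we use only the Legendre equation and the weights and exactness of the quadrature rule.

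The next section states the two optimization problems, and Section \ref{sec:examples} gives the counterexamples. Section \ref{sec:convergence} reviews earlier work and treats feasibility and convergence. Section \ref{sec:main} proves that the asserted conclusion holds exactly when a subsequence has bounded nodal states and controls that converge in $L^2$ to a sufficiently regular limit. It then replaces this condition either by extra constraints in the discretization or by convexity, growth, and no-gap assumptions on a control-affine problem.

\section{Motivation \& Theory}\label{sec:theory}
This section fixes the setting of \cite{RL} and records the one a priori estimate that the discretization provides.

\subsection{Optimal Control}
Let $\Omega=[-1,1]$ and fix an integer $\alpha>2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms, and $\|h\|_{(\alpha)}^2=\sum_{j=0}^\alpha\|h^{(j)}\|_2^2$ for the norm of the Sobolev space $H^\alpha$. Function spaces are taken over $\Omega$ and may be vector-valued.

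\begin{problem}[Continuous-Time Optimal Control]\label{prob:C}
For $x(t)\in\RR^n$ and $u(t)\in\RR^m$,
\begin{align}
\min\ \ & J(x,u)=\varphi(x(1))+\int_{-1}^1\LL(x(t),u(t))\,dt,\nonumber\\
{\rm s.t.}\ \ & \dot x(t)=f(t,x(t),u(t)),\label{eq:Cdyn}\\
& e(x(-1),x(1))=0,\quad g(x(t),u(t))\le0,\quad |u(t)|\le A,\label{eq:Ccon}\\
& u\in H^\alpha.\nonumber
\end{align}
Here $f\in C^{\alpha-1}$, $\LL\in C^\alpha$, and $\varphi,e,g$ are continuous.
\end{problem}

The continuity of $e$ and $g$ and the joint smoothness of $f$ in $(t,x,u)$ are tacit in \cite{RL}. We call $(x,u)$ \emph{admissible} if $x$ is absolutely continuous, $u$ is measurable, and (\ref{eq:Cdyn})--(\ref{eq:Ccon}) hold almost everywhere. The pair is \emph{feasible} if also $u\in H^\alpha$. In that case $u\in C^{\alpha-1}$, the constraints hold everywhere, and repeated use of (\ref{eq:Cdyn}) gives $x\in C^\alpha$. The optimal cost over feasible pairs is denoted by $J^*$.

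\subsection{Pseudospectral Method}
Let $\PP_N$ denote the polynomials of degree at most $N$, and let $L_N$ be the Legendre polynomial, with $\|L_N\|_2^2=2/(2N+1)$. The Legendre-Gauss-Lobatto nodes $-1=t_0<\dots<t_N=1$ are the zeros of $(1-t^2)\dot L_N$. The associated quadrature rule satisfies \cite{CHQZ}
\begin{equation}\label{eq:quad}
\sum_{k=0}^N w_k\,p(t_k)=\int_{-1}^1p\,dt\quad\text{for }p\in\PP_{2N-1},\qquad w_k=\frac{2}{N(N+1)L_N(t_k)^2}.
\end{equation}
Let $\IN h\in\PP_N$ interpolate $h$ at the nodes, and put $\|h\|_N^2=\sum_k w_k|h(t_k)|^2$. By (\ref{eq:quad}), the polynomials $L_0,\dots,L_N$ remain orthogonal in the discrete inner product and keep their norms, except that $\|L_N\|_N^2=2/N$. Therefore
\begin{equation}\label{eq:norms}
\|p\|_N=\|p\|_2\quad(p\in\PP_{N-1}),\qquad \|p\|_2\le\|p\|_N\le\sqrt3\,\|p\|_2\quad(p\in\PP_N).
\end{equation}
We identify a list of nodal values with its interpolating polynomial. Fix any $c_d>0$ and set $\delta_N=c_dN^{1-\alpha}$.

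\begin{problem}[Algebraic Nonlinear Programming]\label{prob:D}
For $x_N,u_N\in\PP_N$,
\begin{align}
\min\ \ & \JN(x_N,u_N)=\varphi(x_N(1))+\sum_{k=0}^Nw_k\,\LL(x_N(t_k),u_N(t_k)),\nonumber\\
{\rm s.t.}\ \ & \|\dot x_N-f(\cdot,x_N,u_N)\|_N\le\delta_N,\label{eq:Ddyn}\\
& e(x_N(-1),x_N(1))=0,\quad g(x_N(t_k),u_N(t_k))\le0,\quad |u_N(t_k)|\le A\quad(0\le k\le N).\label{eq:Dcon}
\end{align}
\end{problem}

Since $\dot x_N\in\PP_{N-1}$ and $\sum_kw_k=2$, every feasible point of Problem \ref{prob:D} satisfies
\begin{equation}\label{eq:apriori}
\|\dot x_N\|_2=\|\dot x_N\|_N\le\delta_N+\sqrt2\,\max_k|f(t_k,x_N(t_k),u_N(t_k))|,
\end{equation}
and the same holds for each component. Also $|x_N(t)-x_N(s)|\le\|\dot x_N\|_2|t-s|^{1/2}$. Thus, if the nodal values $x_N(t_k)$ are bounded independently of $k$ and $N$, the Arzel\`a--Ascoli theorem gives a uniformly convergent subsequence of the states. There is no such estimate for the controls.

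\section{Examples}\label{sec:examples}
The examples rest on the classical chattering phenomenon behind relaxed controls \cite{Warga}. Identify $\RR^2$ with $\mathbb{C}$, and consider the control $u\in\mathbb{C}$ and state $x=(z,a,b)\in\mathbb{C}\times\RR^2$ with
\begin{equation}\label{eq:example}
\dot z=u,\qquad \dot a=|u|^2,\qquad \dot b=1-|u|^2+|z|^{2\alpha},\qquad x(-1)=0.
\end{equation}
Take $A=1$, $\LL=0$, no path constraint,\footnote{If the amplitude bound is read componentwise, add the path constraint $|u|^2-1\le0$.} and one of the following terminal specifications.
\begin{itemize}
\item[(E1)] The terminal state is free and $\varphi=a^2b$.
\item[(E2)] The terminal state satisfies $a(1)b(1)=0$ and $\varphi=-a$.
\end{itemize}
All data are polynomial and independent of time.

\begin{proposition}[Failure of Consistency]\label{prop:counter}
Let $\alpha>2$ be any integer and let $c_d>0$. In both (E1) and (E2), $u=0$ is the unique optimal control, even among admissible pairs, and $J^*=0$. Problem \ref{prob:D} has optimal solutions for all large $N$. However they are chosen, no subsequence of their states converges to the state of an admissible pair, even in the sense of distributions. In (E2), the discrete optimal cost is at most $-2$ for all large $N$.
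\end{proposition}

\begin{IEEEproof}
\emph{(i)} Every admissible pair has $b(1)>0$. Indeed $\dot b\ge0$, and $b(1)=0$ would force both $z\equiv0$ and $|\dot z|=|u|=1$ almost everywhere. In (E1) the cost is therefore nonnegative, and it vanishes only if $a(1)=0$, that is, $u=0$. In (E2) the only admissible control is $u=0$.

\emph{(ii)} We construct a discrete feasible point of negative cost. Let $q\in\PP_{N-1}$ be the Taylor polynomial of $\exp(iNt/4)$ at $0$. Its error on $\Omega$ is at most $(N/4)^N/N!\le(3/4)^N$. Put
$$u_N=\IN\exp(iNt/4),\qquad z_N=\int_{-1}^tq,\qquad a_N=1+t,\qquad b_N=-\eta(1+t),$$
where $\eta=\delta_N/2$ in (E1) and $\eta=0$ in (E2). Then $|u_N(t_k)|=1$, the constraints (\ref{eq:Dcon}) hold, and $\|z_N\|_\infty\le8/N+2(3/4)^N$. At each node the residual in (\ref{eq:example}) is at most
$$(3/4)^N+\eta+\|z_N\|_\infty^{2\alpha}\le\delta_N/2+o(\delta_N).$$
Its discrete norm is at most $\delta_N/\sqrt2+o(\delta_N)$, so (\ref{eq:Ddyn}) holds for large $N$. The cost is $-4\delta_N$ in (E1) and $-2$ in (E2).

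\emph{(iii)} Apply (\ref{eq:apriori}) first to $z_N$ and then to $a_N$ and $b_N$. It follows that the feasible states of Problem \ref{prob:D} are bounded and equicontinuous, uniformly in $N$. For large $N$ the feasible set is thus nonempty and compact, and optimal solutions exist. By (ii) they have negative cost, which forces $b_N(1)<0$ in (E1) and $b_N(1)=0$ in (E2). By Arzel\`a--Ascoli, a distributional limit point of these states is a uniform limit point. It therefore has $b(1)\le0$, which (i) excludes for admissible pairs.
\end{IEEEproof}

\begin{remark}\label{rmk:gap}
Both examples contradict Proposition 2 and Theorem 1 of \cite{RL}, and (E2) also rules out convergence of the optimal costs. The gap is in the use of Rellich's theorem. Each interpolant belongs to $H^\alpha$, but that theorem requires
\begin{equation}\label{eq:sobolev}
\sup_N\big(\|x_N\|_{(\alpha)}+\|u_N\|_{(\alpha)}\big)<\infty,
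\end{equation}
and Problem \ref{prob:D} does not supply this bound.
\end{remark}

\section{Convergence}\label{sec:convergence}
A correct theorem needs a further hypothesis. Following \cite{RL}, we divide the analysis into three questions.
\begin{enumerate}
\item \emph{Feasibility:} Does sampling a feasible pair of Problem \ref{prob:C} produce a feasible point of Problem \ref{prob:D}?
\item \emph{Convergence:} When do discrete feasible points approach an admissible pair?
\item \emph{Consistency:} When is a limit point of discrete optimal solutions optimal?
\end{enumerate}

This outline is standard in the theory of consistent approximations \cite{Polak}. For closely related discretizations, Gong, Kang, and Ross \cite{GKR} treated feedback linearizable systems, and Gong, Ross, Kang, and Fahroo \cite{GRKF} treated general nonlinear systems. Both works assume a uniformly convergent subsequence, including the state derivatives. The latter is the closest predecessor of Theorem \ref{thm:main}, which asks for convergence only of the controls, and only in $L^2$. Kang \cite{Kang} removed the subsequence assumption for feedback linearizable systems by restricting the discrete search region, an idea we borrow in Corollary \ref{cor:bounded}. He also gave a discretization with no minimizer. For Gauss collocation, Hager \emph{et al.} \cite{Hager} obtained local convergence rates under strong convexity of the Hamiltonian. Infeasible limits of piecewise polynomial controls were studied in \cite{WW}.

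\subsection{Theoretical Preliminaries}
Cut $\Omega$, from left to right, into intervals of lengths $w_0,\dots,w_N$, and let $\tau_N$ equal $t_k$ on the interval with index $k$. For any function $h$,
\begin{equation}\label{eq:tau}
\sum_{k=0}^Nw_kh(t_k)=\int_{-1}^1h\circ\tau_N\,dt,\qquad \|h\|_N=\|h\circ\tau_N\|_2.
\end{equation}
This partition is familiar from the Chebyshev--Markov--Stieltjes separation theorem \cite{Szego}, although we do not need that theorem. Part (b) below adapts the mean convergence argument of Erd\H{o}s and Tur\'an \cite{ET}. Part (c) is used only in Theorem \ref{thm:affine}.

\begin{lemma}[Change of Time]\label{lem:tau}
Let $p_N\in\PP_N$ and $h\in L^2$. As $N\to\infty$ along any subsequence:
\begin{itemize}
\item[(a)] $\tau_N(t)\to t$ uniformly on $\Omega$;
\item[(b)] $p_N\to h$ in $L^2$ if and only if $p_N\circ\tau_N\to h$ in $L^2$;
\item[(c)] the equivalence in (b) also holds for weak convergence.
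\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) By (\ref{eq:quad}) and the Weierstrass theorem, the positive measures with mass $w_k$ at $t_k$ converge weakly to Lebesgue measure on $\Omega$. Their distribution functions $W_N$ therefore converge to $1+t$. The convergence is uniform, since the $W_N$ are monotone and the limit is continuous. The interval on which $\tau_N=t_k$ has endpoints $W_N(t_k-)-1$ and $W_N(t_k)-1$, and both lie within $\sup_\Omega|W_N(t)-1-t|$ of $t_k$.

(b) Fix a polynomial $q$. Then $q\circ\tau_N\to q$ uniformly, and for large $N$, (\ref{eq:norms}) gives
$$\|p_N-q\|_2\le\|p_N\circ\tau_N-q\circ\tau_N\|_2\le\sqrt3\,\|p_N-q\|_2.$$
If either sequence converges to $h$, the distance from the other to $h$ thus has upper limit at most $(1+\sqrt3)\|h-q\|_2$. This can be made arbitrarily small.

(c) By (\ref{eq:norms}), if one sequence is bounded in $L^2$ then so is the other. It then suffices to test against polynomials $q$. For $N>\deg q$ we have $\int p_Nq=\int(p_N\circ\tau_N)(q\circ\tau_N)$ by (\ref{eq:quad}), and $q\circ\tau_N\to q$ uniformly.
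\end{IEEEproof}

The next lemma is a special case of the simultaneous approximation theorem of Gopengauz \cite{Gopengauz}; see also Kilgore \cite{Kilgore}. A direct proof is given in Appendix \ref{apdx:approx}.

\begin{lemma}[Polynomial Approximation]\label{lem:approx}
For scalar $h\in C^\alpha$ there are $p_N\in\PP_N$ and $\varepsilon_N=o(N^{1-\alpha})$ such that $r=h-p_N$ satisfies
$$|r(t)|\le\varepsilon_N\frac{\sqrt{1-t^2}}{N},\qquad|\dot r(t)|\le\varepsilon_N\qquad(t\in\Omega).$$
\end{lemma}

We combine it with a weighted inverse inequality of the kind used by Bernardi and Maday \cite{BM}, which is derived in the course of the next proof.

\begin{proposition}[Feasibility]\label{prop:feas}
If $(x,u)$ is feasible for Problem \ref{prob:C}, then $(\IN x,\IN u)$ is feasible for Problem \ref{prob:D} for all large $N$, and $\JN(\IN x,\IN u)\to J(x,u)$.
\end{proposition}

\begin{IEEEproof}
Sampling preserves the constraints (\ref{eq:Ccon}), and the costs converge by (\ref{eq:tau}) and Lemma \ref{lem:tau}(a). At the nodes $f(\cdot,\IN x,\IN u)=\dot x$. It therefore suffices to show that $\|\dot h-\frac{d}{dt}\IN h\|_N=o(N^{1-\alpha})$ for each component $h$ of $x$.

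Take $r$ from Lemma \ref{lem:approx} and put $s=\IN r$, so that $h-\IN h=r-s$ and $s(\pm1)=0$. Then $\dot s$ has mean zero, so $\dot s=\sum_{j=1}^{N-1}\beta_jL_j$. The Legendre equation $\frac{d}{dt}[(1-t^2)\dot L_j]=-j(j+1)L_j$ gives
$$s=-(1-t^2)\sum_{j=1}^{N-1}\frac{\beta_j\dot L_j}{j(j+1)},\qquad
\int_{-1}^1\frac{s^2}{1-t^2}\,dt=\sum_{j=1}^{N-1}\frac{\beta_j^2\|L_j\|_2^2}{j(j+1)}\ge\frac{\|\dot s\|_2^2}{N^2}.$$
The integrand is a polynomial in $\PP_{2N-2}$ that vanishes at $\pm1$. Hence, by (\ref{eq:quad}),
$$\|\dot s\|_N^2=\|\dot s\|_2^2\le N^2\sum_{k=1}^{N-1}w_k\frac{r(t_k)^2}{1-t_k^2}\le2\varepsilon_N^2.$$
Since also $\|\dot r\|_N^2\le2\varepsilon_N^2$, we obtain $\|\dot r-\dot s\|_N\le2\sqrt2\,\varepsilon_N=o(N^{1-\alpha})$.
\end{IEEEproof}

For a feasible point of Problem \ref{prob:D}, write $X_N=x_N\circ\tau_N$ and $U_N=u_N\circ\tau_N$. By (\ref{eq:tau}), the discrete cost and constraints take the continuous-time form
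\begin{gather}
\JN(x_N,u_N)=\varphi(x_N(1))+\int_{-1}^1\LL(X_N,U_N)\,dt,\label{eq:Tcost}\\
\|\dot x_N\circ\tau_N-f(\tau_N,X_N,U_N)\|_2\le\delta_N,\label{eq:Tdyn}\\
e(x_N(-1),x_N(1))=0,\qquad g(X_N,U_N)\le0,\qquad|U_N|\le A\quad\text{on }\Omega.\label{eq:Tcon}
\end{gather}

\begin{proposition}[Convergence]\label{prop:conv}
Let $(x_N,u_N)$ be feasible for Problem \ref{prob:D} along a sequence $N\to\infty$. Suppose that the nodal values $x_N(t_k)$ are uniformly bounded and $u_N\to u$ in $L^2$. Then along a subsequence $x_N\to x$ in $H^1$, the pair $(x,u)$ is admissible, and $\JN(x_N,u_N)\to J(x,u)$.
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:apriori}) we may assume that $x_N\to x$ uniformly. Lemma \ref{lem:tau} gives $X_N\to x$ uniformly and $U_N\to u$ in $L^2$. After a further extraction, $U_N\to u$ almost everywhere, so (\ref{eq:Tcon}) passes to the limit. Since $X_N$ and $U_N$ are uniformly bounded, dominated convergence shows that (\ref{eq:Tcost}) tends to $J(x,u)$ and that $f(\tau_N,X_N,U_N)\to f(\cdot,x,u)$ in $L^2$. By (\ref{eq:Tdyn}) and Lemma \ref{lem:tau}(b), $\dot x_N\to f(\cdot,x,u)$ in $L^2$. This proves (\ref{eq:Cdyn}) and the convergence in $H^1$.
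\end{IEEEproof}

\section{Main Result}\label{sec:main}
\begin{theorem}[Consistency]\label{thm:main}
Let Problem \ref{prob:C} have an optimal solution $(x^*,u^*)$, and let $(x_N,u_N)$ be optimal for Problem \ref{prob:D} along a sequence $N\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] The sequence has a limit point in $C^0\times L^2$ that is an optimal solution of Problem \ref{prob:C}.
\item[(b)] Along some subsequence, the nodal values $x_N(t_k)$ are uniformly bounded and $u_N$ converges in $L^2$ to an element of $H^\alpha$.
\end{itemize}
Any subsequence as in (b) has a further subsequence that converges in $H^1\times L^2$ to an optimal solution, with $\JN(x_N,u_N)\to J^*$. If the Sobolev bound (\ref{eq:sobolev}) holds, then (b) holds and an optimal limit point exists in $C^{\alpha-1}\times C^{\alpha-1}$.
\end{theorem}

\begin{IEEEproof}
Clearly (a) implies (b). The rest takes three steps.

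\emph{(i)} By Proposition \ref{prop:feas}, the interpolant of $(x^*,u^*)$ is eventually feasible for Problem \ref{prob:D}, so
\begin{equation}\label{eq:limsup}
\limsup_{N\to\infty}\JN(x_N,u_N)\le\lim_{N\to\infty}\JN(\IN x^*,\IN u^*)=J^*.
\end{equation}

\emph{(ii)} Under (b), Proposition \ref{prop:conv} gives a further subsequence converging in $H^1\times L^2$, hence in $C^0\times L^2$, to an admissible pair $(x,u)$. This pair is feasible because $u\in H^\alpha$. Along that subsequence,
$$J^*\le J(x,u)=\lim\JN(x_N,u_N)\le J^*,$$
so $(x,u)$ is optimal.

\emph{(iii)} Under (\ref{eq:sobolev}), the derivatives of $x_N$ and $u_N$ up to order $\alpha-1$ are bounded and equicontinuous. A subsequence thus converges in $C^{\alpha-1}$ by Arzel\`a--Ascoli. Its limit lies in $H^\alpha$ by weak compactness of balls in that space, and (ii) applies.
\end{IEEEproof}

The last assertion contains the convergence in $H^{\alpha-1}$ sought in \cite{RL}, under the bound that the argument there requires.

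\begin{remark}[The Condition on the Controls]
Neither requirement on the controls in (b) is automatic. In Proposition \ref{prop:counter} the states are bounded, so Proposition \ref{prop:conv} shows that the optimal controls have no $L^2$ limit point at all.

A limit may also exist and lie outside $H^\alpha$. Take $n=m=A=1$, $\dot x=1$, $x(-1)=-1$, $g=1-u^2$, $\LL=xu$, and $\varphi=0$. The feasible controls are $u\equiv\pm1$, and both are optimal. Discrete feasible points have $|U_N|=1$ and $\|\dot x_N-1\|_2\le\delta_N$, so $\JN=\int tU_N\,dt+o(1)$. Comparison with the state $t$ and nodal controls of sign opposite to $t_k$ shows that discrete optima satisfy $\int|t|(1+U_N\operatorname{sgn}t)\,dt\to0$. Hence $U_N$, and with it $u_N$, converges in $L^2$ to $-\operatorname{sgn}t$.
\end{remark}

A change in the discretization secures the conclusion with no further assumption on the system.

\begin{corollary}[Bounded Search Region]\label{cor:bounded}
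Let Problem \ref{prob:C} have an optimal solution $(x^*,u^*)$, and fix $R\ge\max\{\|x^*\|_\infty,\|u^*\|_{(\alpha)}\}$. Add to Problem \ref{prob:D} the constraints
$$\max_k|x_N(t_k)|\le R,\qquad (u_N(t_k))_{k=0}^N\in\big\{(v(t_k))_{k=0}^N:\ \|v\|_{(\alpha)}\le R\big\}.$$
For all large $N$ the resulting program has optimal solutions. Their costs converge to $J^*$, and every subsequence of them has a limit point in $H^1\times L^2$ that is optimal for Problem \ref{prob:C}.
\end{corollary}

\begin{IEEEproof}
The set in braces is the image of a Hilbert ball under a bounded linear map of finite rank, so it is a compact ellipsoid. The feasible set is therefore compact, and it contains $(\IN x^*,\IN u^*)$ for large $N$. Thus optimal solutions exist and satisfy (\ref{eq:limsup}).

Write $u_N=\IN v_N$ with $\|v_N\|_{(\alpha)}\le R$. As in step (iii), every subsequence has a further subsequence with $v_N\to u\in H^\alpha$ uniformly. Then $U_N=v_N\circ\tau_N\to u$ uniformly, so $u_N\to u$ in $L^2$ by Lemma \ref{lem:tau}(b). Step (ii) now applies. Since the initial subsequence was arbitrary, the costs converge along the whole sequence.
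\end{IEEEproof}

The bilinear systems that motivate \cite{RL} are affine in the control. For such systems the usual weak compactness argument, used for instance in \cite{COT,Scagliotti} for other approximations, applies to the unmodified Problem \ref{prob:D} through Lemma \ref{lem:tau}(c).

\begin{theorem}[Control-Affine Systems]\label{thm:affine}
Let Problem \ref{prob:C} have an optimal solution, and assume the following.
\begin{itemize}
\item[(H1)] $f$ is affine in $u$, $|f(t,x,u)|\le C(1+|x|)$ for $|u|\le A$, and $e=0$ confines $x(-1)$ to a bounded set.
\item[(H2)] The components of $g$ are convex in $u$, and so is $\LL-\lambda|u|^2$ for some $\lambda\ge0$.
\item[(H3)] No admissible pair has cost below $J^*$.
\end{itemize}
Then Problem \ref{prob:D} has optimal solutions $(x_N,u_N)$ for all large $N$, and their costs converge to $J^*$. Every subsequence has a further subsequence along which $x_N\to x$ uniformly and $u_N\to u$ weakly in $L^2$, where $(x,u)$ is admissible and $J(x,u)=J^*$. If $\lambda>0$, the convergence of the controls is strong.
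\end{theorem}

\begin{IEEEproof}
\emph{(i)} We first show that the feasible states of Problem \ref{prob:D} are uniformly bounded for large $N$. Otherwise there are feasible points with $M_N=\|x_N\|_\infty\to\infty$ along a sequence $N\to\infty$. For $y_N=x_N/M_N$, (H1) and (\ref{eq:Tdyn}) give
$$|\dot y_N\circ\tau_N|\le C|y_N\circ\tau_N|+\gamma_N,\qquad\|\gamma_N\|_2\to0.$$
Thus $\|\dot y_N\|_2$ is bounded. Along a subsequence, $y_N\to y$ uniformly and $\dot y_N\to\dot y$ weakly, with $\|y\|_\infty=1$ and $y(-1)=0$. By Lemma \ref{lem:tau},
$$|y(t)|=\lim\Big|\int_{-1}^t\dot y_N\circ\tau_N\Big|\le C\int_{-1}^t|y|.$$
Gronwall's inequality gives $y=0$, a contradiction. Together with Proposition \ref{prop:feas}, this shows that the feasible set is compact and nonempty for large $N$. Optimal solutions therefore exist and satisfy (\ref{eq:limsup}).

\emph{(ii)} From any subsequence, extract one with $x_N\to x$ uniformly and $U_N\to u$ weakly. Then $u_N\to u$ weakly by Lemma \ref{lem:tau}(c). By uniform continuity on compact sets, replacing $(\tau_N,X_N)$ with $(t,x(t))$ changes $f$, $g$, and $\LL$ in (\ref{eq:Tcost})--(\ref{eq:Tcon}) by $o(1)$, uniformly on $\Omega$. Since $f$ is affine in $u$, (\ref{eq:Tdyn}) and Lemma \ref{lem:tau}(c) give $\dot x_N\to f(\cdot,x,u)$ weakly, which proves (\ref{eq:Cdyn}).

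For each $\eta>0$, the set of $v\in L^2$ with $|v|\le A$ and all components of $g(x,v)$ at most $\eta$ almost everywhere is closed and convex. It eventually contains $U_N$, so it contains $u$. The endpoint constraint passes to the uniform limit. Hence $(x,u)$ is admissible.

\emph{(iii)} By (H2),
$$\LL(x,U_N)\ge\LL(x,u)+\nabla_u\LL(x,u)\cdot(U_N-u)+\lambda|U_N-u|^2.$$
The integral of the middle term tends to zero, so
$$\JN(x_N,u_N)\ge J(x,u)+\lambda\|U_N-u\|_2^2+o(1).$$
Now (H3) and (\ref{eq:limsup}) force $J(x,u)=J^*$, $\JN(x_N,u_N)\to J^*$, and $\lambda\|U_N-u\|_2^2\to0$. If $\lambda>0$, Lemma \ref{lem:tau}(b) gives $u_N\to u$ in $L^2$. As the initial subsequence was arbitrary, the costs converge along the whole sequence.
\end{IEEEproof}

Theorem \ref{thm:affine} does not assert that $u\in H^\alpha$. If the admissible minimizer is unique, however, the limit is $(x^*,u^*)$ and the whole sequence converges to it.

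\begin{remark}[Ensemble Systems]
Under (H1), assumption (H3) is automatic when the initial state is prescribed, the terminal state is free, and there is no path constraint $g$. To see this, extend an admissible control by zero and mollify it. The resulting smooth controls obey the amplitude bound and converge in $L^2$. Their states converge uniformly by Gronwall's inequality, and so their costs converge.

Consequently (H1)--(H3) hold, with $\lambda>0$, for the robust $\pi$ pulse problem of \cite{RL} on any fixed finite set of parameter samples. We make no claim about refining the parameter grid. For that question in continuous time, see \cite{Scagliotti}.
\end{remark}

\section{Conclusion}
The existence of a smooth optimum does not make the Legendre pseudospectral method consistent, since oscillating controls can produce infeasible limits and an incorrect optimal cost. When an optimum exists, an optimal limit point in $C^0\times L^2$ exists precisely when a subsequence has bounded nodal states and controls converging in $L^2$ to an element of $H^\alpha$. A change of time by the quadrature weights reduces the passage to the limit to Arzel\`a--Ascoli and dominated convergence. The same device handles a bounded search region for general systems, and the unmodified method for control-affine problems satisfying (H1)--(H3).

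\appendices
\section{Polynomial Approximation}\label{apdx:approx}
\begin{IEEEproof}[Proof of Lemma \ref{lem:approx}]
Choose a real even Schwartz function $K$ whose Fourier transform $\int K(\sigma)\exp(-i\xi\sigma)\,d\sigma$ equals $1$ near $0$ and is supported in $(-1,1)$. Then $\int K=1$ and all higher moments of $K$ vanish. Define
$$\Phi(\theta)=\int_0^\theta\dot h(\cos\sigma)\,d\sigma,\qquad
\rho(\theta)=\Phi(\theta)-\int_{\RR}\Phi(\theta-\sigma/N)K(\sigma)\,d\sigma.$$
The function $\Phi^{(\alpha)}$ is continuous and periodic. Let $\omega$ be its modulus of continuity. Taylor's formula and dominated convergence give, for $j=0,1$,
$$\|\rho^{(j)}\|_\infty\le N^{j-\alpha}\int_\RR|\sigma|^{\alpha-j}\,\omega(|\sigma|/N)\,|K(\sigma)|\,d\sigma=o(N^{j-\alpha}),$$
with the supremum taken over $\RR$.

The convolution removes all frequencies of modulus at least $N$ from the even periodic function $\Phi'$. Hence $\Phi'(\theta)-\rho'(\theta)=q(\cos\theta)$ for some $q\in\PP_{N-1}$. Set
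$$S(\theta)=\int_0^\theta\rho(\sigma)\cos\sigma\,d\sigma,\qquad r(t)=\int_1^t(\dot h-q)-S(\pi)\frac{1-t}{2}.$$
Then $h-r\in\PP_N$ and $\dot r(\cos\theta)=\rho'(\theta)+S(\pi)/2$, so $|\dot r|\le\|\rho'\|_\infty+2\|\rho\|_\infty$. Integration by parts gives, for $0\le\theta\le\pi$,
$$r(\cos\theta)=-\rho(\theta)\sin\theta+\Big[S(\theta)-S(\pi)\frac{1-\cos\theta}{2}\Big].$$
The bracket vanishes at $0$ and $\pi$, and its derivative is bounded by $3\|\rho\|_\infty$. Its modulus is therefore at most $3\|\rho\|_\infty\min\{\theta,\pi-\theta\}\le5\|\rho\|_\infty\sin\theta$. Thus $|r(t)|\le6\|\rho\|_\infty\sqrt{1-t^2}$, and the lemma holds with $\varepsilon_N=6N\|\rho\|_\infty+\|\rho'\|_\infty$.
\end{IEEEproof}

\end{document}
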